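# The Limits of Partial Identification under Factorizable Sample Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without information on the labels, factorizable joint shift (FJS) is in general not identifiable. If the shift is caused by sample selection, however, the implied selection probabilities cannot exceed one. Tasche (2022) used this constraint to check a solution computed from known population priors. We determine how much can be extracted from it when the priors are unknown. If all posterior class probabilities are positive, the sharp bounds for the probability of any set of classes are values of convex programmes. For an expected loss, these values enclose the sharp bound between a Markov bound and a Choquet integral. Our main result is that deciding which end of this enclosure applies is NP-hard, even if the observed selection rate does not depend on the features. For losses with $k+1$ values, the best precision attainable in polynomial time is therefore, in the worst case, exactly $(1-1/k)^k$ times the length of the assumption-free interval, unless $\mathsf P=\mathsf{NP}$. This fraction is $0$ for two values, $1/4$ for three, and tends to $1/e$. If posterior probabilities may vanish, it is NP-hard even to distinguish near point identification from almost no identification.

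## 1. Introduction

In many classification problems, labels are recorded only for a selected part of the population. A lender, for instance, sees the features of all applicants but learns the outcomes only of those it accepts. Inference about the population then depends on assumptions about the selection mechanism.

He et al. [2] introduced factorizable joint shift (FJS), under which the density of one joint distribution with respect to another is the product of a function of the features and a function of the label. Tasche [1] analysed FJS for $d$ classes and showed that it is not fully identifiable without label information. For FJS caused by sample selection, his Theorem 3 expresses the population posteriors and the class-wise selection probabilities through $d-1$ constants. If the population priors are known, he proposes to solve for these constants and to reject FJS when a resulting selection probability exceeds one. This is his *admissibility check*. If the priors are unknown, he proposes to fix the constants by assumption. The sequel [3] likewise handles an unknown label distribution by adding a constraint.

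We ask how far the admissibility check can be taken when the priors are unknown and nothing is added. The constants that pass the check determine an interval of possible values for each population quantity. Manski [4] found the corresponding interval for unrestricted selection. Aronow and Lee [5], and recently [6], obtained sharp and easily computed bounds on means when selection probabilities or their ratios are bounded. Under FJS, one vector of class weights is shared by all feature values. We show that this leaves probabilities tractable but makes means intractable, and we locate the threshold exactly.

The closest results known to us come from assortment optimisation, where one chooses products to offer so as to maximise expected revenue. That problem is NP-hard for mixtures of logit models (Bront et al. [7]) and hard to approximate (Désir et al. [8]). Berbeglia et al. [9] studied a version with continuous weights. For ranking preferences, Aouad et al. [10] proved hardness within a factor of order $\log^{1-\varepsilon}$ of the ratio of the extreme prices. Berbeglia and Joret [11] proved an explicit guarantee for revenue-ordered assortments, and our Proposition 2 adapts their argument. The constant $1/e$ is familiar as the minimax regret of monopoly pricing (Bergemann and Schlag [12]). We are not aware of an earlier hardness result that matches these guarantees exactly.

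The paper is organised as follows:

- Section 2 "Setting the stage" describes the selection model and the computational conventions.
- Section 3 "Sharp bounds for class probabilities" describes all populations compatible with FJS and solves the problem for sets of classes (Theorem 1).
- Section 4 "Bounds for expected losses" contains the main lower bound (Theorem 2) and the exact threshold (Corollary 2).
- Section 5 "The role of the assumptions" treats high selection rates (Theorem 3) and vanishing posterior probabilities (Theorem 4).
- Section 6 "Conclusions" lists some open questions. The longer proofs are in the appendices.

## 2. Setting the Stage

We use the population-level model of Section 6 of [1], written in terms of random variables.

**Assumption 1.** Under the population distribution $P$, an object has features $X$ and a class $Y\in\{1,\dots,d\}$, where $d\ge2$ and every class has positive probability. The event $S$ of being selected satisfies $P[S]<1$ and $\varphi(X,Y):=P[S\mid X,Y]>0$. The sample distribution is $Q=P[\,\cdot\mid S]$.

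The density of $(X,Y)$ under $Q$ with respect to $P$ is $\varphi/P[S]$. Hence FJS means that $\varphi(X,Y)=g(X)\,b_Y$ almost surely, for some non-negative $g$ and $b$.

**Definition 1.** The *observables* are the distribution $\mu$ of $X$ under $P$, the selection rate $s(x)=P[S\mid X=x]$, and the sample posteriors $\eta_i(x)=Q[Y=i\mid X=x]$. They are *positive* if $\eta_i>0$ holds $\mu$-almost surely for all $i$. A population, together with its selection mechanism, is *compatible* if it satisfies FJS and has the given observables.

A *loss* is a vector $\ell\in[0,1]^d$. We have

$$E_P[\ell_Y]=P[S]\,E_Q[\ell_Y]+(1-P[S])\,E_P[\ell_Y\mid S^c].\tag{1}$$

Only the last expectation is unknown, so we state all results for it. Suppose the observables are positive and FJS is dropped. Then every probability vector $r$ is a possible class distribution on $S^c$, as the population posteriors $s\eta+(1-s)r$ show. For a loss with minimum $0$ and maximum $1$, the assumption-free interval for $E_P[\ell_Y\mid S^c]$ is thus $[0,1]$.

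An *instance* is a set of observables on a finite feature space, given as a table of rational numbers. The number of classes is part of the input. A *reduction* is a polynomial-time map defined on 3-CNF formulae.

## 3. Sharp Bounds for Class Probabilities

For class weights $w\in(0,\infty)^d$, put

$$\eta^w_i(x)=\frac{w_i\,\eta_i(x)}{\langle w,\eta(x)\rangle},\qquad r(w)=\frac{\int(\eta^w-s\,\eta)\,d\mu}{1-P[S]}.$$

Call $w$ *admissible* if, for $\mu$-almost all $x$,

$$s(x)\,\langle w,\eta(x)\rangle\le w_i\quad\text{whenever }\eta_i(x)>0.\tag{2}$$

The necessity part of the next statement is Theorem 3 of [1] together with the admissibility check, in the parametrisation $w_i=\alpha_iP[Y=i]/Q[Y=i]$.

**Proposition 1.** *The compatible populations are exactly those with posteriors $\eta^w$ for an admissible $w$. For such a population, $r(w)$ is the class distribution on $S^c$.*

*Proof.* Bayes' formula gives

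$$P[Y=i\mid X=x]\,\varphi(x,i)=s(x)\,\eta_i(x).\tag{3}$$

Under FJS all $b_i$ are positive. Put $w_i=1/b_i$, multiply (3) by $w_i$ and sum over $i$. This gives $g=s\langle w,\eta\rangle$. So the population posterior is $\eta^w$, and $\varphi(x,i)=s(x)\langle w,\eta(x)\rangle/w_i$ wherever $\eta_i(x)>0$. Thus (2) says that $\varphi\le1$.

Conversely, for admissible $w$ these formulae define a population and a factorizable selection probability that satisfy (3). The claim on $r(w)$ follows by subtracting $P[S,\,Y=i]=\int s\eta_i\,d\mu$ from $P[Y=i]$. ∎

The admissible weights form a convex cone on which $r$ is continuous. The possible values of $E_P[\ell_Y\mid S^c]=\langle\ell,r(w)\rangle$ therefore form an interval, the *identified interval*. It contains the covariate shift value, which belongs to $w=\mathbf 1$. We denote its upper end by $U(\ell)$. Its lower end is $1-U(\mathbf 1-\ell)$. For a set $B$ of classes, we write $u(B)=U(\mathbf 1_B)$.

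For positive observables, rescaling $w$ so that its minimum is $1$ shows that it suffices to consider

$$W=\{w\ge\mathbf 1:\ s\langle w,\eta\rangle\le1\ \ \mu\text{-almost surely}\}.$$

This set is convex and compact, and all its elements are admissible.

**Theorem 1.** *Let the observables be positive and let $B$ be a set of classes.*

*(i) The bound $u(B)$ is attained on $W_B=\{w\in W: w_i=1\text{ for }i\notin B\}$, and $w\mapsto\langle\mathbf 1_B,r(w)\rangle$ is concave on $W_B$.*

*(ii) For an instance and an integer $N\ge1$, a number in $[u(B),u(B)+1/N]$ can be computed in time polynomial in $N$ and the size of the instance.*

*Proof.* Lowering the weights outside $B$ to $1$ keeps $w$ in $W$ and does not decrease $\sum_{i\in B}\eta^w_i$. For $w\in W_B$, put $z_x=\langle w,\eta(x)\rangle\in[1,1/s(x)]$. Then

$$\langle\mathbf 1_B,r(w)\rangle=1-\frac1{1-P[S]}\int\Big(\frac1{z_x}-s(x)\Big)\sum_{i\notin B}\eta_i(x)\,\mu(dx),$$

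which is concave in $w$. This proves (i).

For (ii), replace $1/z_x$ by the maximum of the tangents to $1/z$ at the points where $1/z=s(x)+j(1-s(x))/N$, $j=0,\dots,N$. This underestimates $1/z_x$ by at most $(1-s(x))/N$, so it increases the objective by at most $1/N$. The resulting problem is a linear programme of polynomial size. ∎

**Corollary 1.** *For positive observables, let $c_i=\operatorname{ess\,inf}\,(1-s)/(s\eta_i)$, and let $e_i$ be the $i$-th unit vector. Then $u(\{i\})=r_i(\mathbf 1+c_ie_i)$. The population is identified if and only if all $c_i$ vanish, and in that case the shift is covariate shift.*

*Proof.* The set $W_{\{i\}}$ is the segment from $\mathbf 1$ to $\mathbf 1+c_ie_i$, and $r_i$ increases strictly along it. Moreover, every $w\in W$ satisfies $w_i\le1+c_i$. ∎

For $d=2$, Corollary 1 gives the identified interval in closed form. For any $d$ and positive observables, it shows that FJS reduces to covariate shift as soon as a set of features of positive probability is selected with certainty.

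## 4. Bounds for Expected Losses

Fix a set $T$ of rational loss values $0=t_0<t_1<\dots<t_k=1$. For $\ell\in T^d$, let $B_a=\{i:\ell_i\ge t_a\}$. For a vector $u$ with $1\ge u_1\ge\dots\ge u_k\ge0$, define

$$\underline U(u)=\max_{1\le a\le k}t_au_a,\qquad\overline U(u)=\sum_{a=1}^k(t_a-t_{a-1})\,u_a.$$

Finally, put

$$\gamma(T)=\max_{1\le m\le k}\ t_m\sum_{a=m+1}^k\Big(1-\frac{t_{a-1}}{t_a}\Big).$$

**Proposition 2.**

*(i) With $u_a=u(B_a)$, we have $\underline U(u)\le U(\ell)\le\overline U(u)$.*

*(ii) The maximum of $\overline U(u)-\underline U(u)$ over all $u$ is $\gamma(T)$. It is attained at $u_a=\min(1,t_m/t_a)$ for some $m$.*

*(iii) For given $k$, the maximum of $\gamma(T)$ is $(1-1/k)^k$.*

*Proof.* For every distribution of $Y$,

$$t_a\Pr[Y\in B_a]\le E[\ell_Y]=\sum_{j=1}^k(t_j-t_{j-1})\Pr[Y\in B_j].$$

Taking suprema over the distributions $r(w)$ gives (i).

If $\underline U(u)=M$, then $u_a\le\min(1,M/t_a)$. Hence the difference in (ii) is at most

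$$\sum_a(t_a-t_{a-1})\min(1,M/t_a)-M.$$

This function of $M$ vanishes at $0$ and is affine between consecutive elements of $T$. At $M=t_m$ it equals the $m$-th term in the definition of $\gamma(T)$, and the stated $u$ attains that value.

For (iii), the case $k=1$ is trivial. Otherwise consider a term with $n=k-m\ge1$. The $n$ ratios $t_{a-1}/t_a$ with $a>m$ have product $t_m=:y^n$. By the inequality of arithmetic and geometric means, the term is at most

$$n\,y^n(1-y)\le\Big(\frac n{n+1}\Big)^{n+1}\le\Big(1-\frac1k\Big)^k.$$

Equality holds for $m=1$ and $t_a=(1-1/k)^{k-a}$, $a\ge1$. ∎

The enclosure in (i) uses only $k$ numbers and discards everything else about the instance. Our main result says that, whatever these $k$ numbers are, no efficient method can narrow it in the worst case.

**Theorem 2.** *Fix $T$, a rational vector $u$ with $1\ge u_1\ge\dots\ge u_k\ge0$, and $\varepsilon\in(0,1)$. There are a constant $\sigma\in(0,1)$ and a reduction that produces a positive instance and a loss $\ell\in T^d$ with the following properties:*

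*(i) The selection rate is constant, $s\equiv\sigma$. Moreover, $\langle\ell,r(\mathbf 1)\rangle\le\varepsilon$, and $|u(B_a)-u_a|\le\varepsilon$ for all $a$.*

*(ii) If the formula is satisfiable, then $U(\ell)\ge\overline U(u)-\varepsilon$.*

*(iii) If the formula is not satisfiable, then $U(\ell)\le\underline U(u)+\varepsilon$.*

See Appendix B.2 for the proof. The objects in the construction have types $j=0,\dots,k$, and type $j$ can essentially suffer a loss of at most $t_j$. A satisfying assignment provides weights that give almost every object its largest possible loss. Without such an assignment, any weights that give type $j$ a noticeable loss also hold all higher types down to about $t_j$.

**Corollary 2.** *Fix $T$ and $\varepsilon>0$, and consider positive instances with losses in $T^d$.*

*(i) An interval of length at most $\gamma(T)+\varepsilon$ that contains $U(\ell)$ can be computed in polynomial time.*

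*(ii) If $\varepsilon<\gamma(T)$, computing such an interval of length at most $\gamma(T)-\varepsilon$ is NP-hard.*

*(iii) If $k\ge2$, it is NP-hard to decide whether a given value of $E_P[\ell_Y]$ is attained by a compatible population.*

*Proof.* Statement (i) follows from Theorem 1 and Proposition 2.

For (ii), apply Theorem 2 with $\varepsilon/3$ and the maximising $u$ of Proposition 2(ii). The ranges of $U(\ell)$ in the two cases are $\gamma(T)-2\varepsilon/3$ apart, so the interval meets only one of them.

For (iii), note that $\gamma(T)>0$, and apply Theorem 2 with the same $u$ and accuracy $\gamma(T)/3$. The identified interval then contains the midpoint of $\underline U(u)$ and $\overline U(u)$ if and only if the formula is satisfiable. Equation (1) converts this midpoint into a value of $E_P[\ell_Y]$. ∎

Statement (iii) marks a limit of the admissibility check. By Theorem 1, the check remains feasible, to any fixed accuracy, if an external source reports only the population frequency of one set of classes, such as a default rate. It becomes NP-hard if the source reports the mean of a three-valued loss.

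**Remark 1.** In Appendix B.2, the estimates for $p(w)$ remain valid if $w_0=1$ and the lower limit $1$ of all other weights is replaced by $0$. Weights in $\{0,C\}$ then describe assortments in a mixture of logit models with revenues $t_1,\dots,t_k$. Taking $u_a=t_1/t_a$ shows that the approximation factor $\sum_a(1-t_{a-1}/t_a)$ of Berbeglia and Joret [11] cannot be replaced by a smaller constant for any fixed set of revenues, unless $\mathsf P=\mathsf{NP}$.

## 5. The Role of the Assumptions

### 5.1. High Selection Rates

The rate $\sigma$ in Theorem 2 does not depend on the size of the instance, but it is very small. Hardness persists at every rate, and the attainable precision has the order of the rejection rate.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every rational $\sigma\in(0,1)$.*

*(i) For positive instances with $s\ge\sigma$ and any rational loss, an interval of length $2(1-\sigma)$ that contains $U(\ell)$ can be computed in polynomial time.*

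*(ii) Computing such an interval of length $c(1-\sigma)$ is NP-hard, even if $s\equiv\sigma$ and $\ell\in\{0,\frac12,1\}^d$.*

See Appendix B.3 for the proof.

### 5.2. Vanishing Posterior Probabilities

The setting of [1] allows a class to be impossible for some feature values. The weights in (2) then have no common lower bound, and Theorem 1 fails as badly as it could.

**Theorem 4.** *For every $\varepsilon\in(0,\frac12)$ there is a reduction that produces an instance, not necessarily positive, and a set $B$ of classes with the following property. The identified interval for $P[Y\in B\mid S^c]$ contains $[\varepsilon,1-\varepsilon]$ if the formula is satisfiable, and it is contained in $[0,\varepsilon]$ otherwise.*

See Appendix B.4 for the proof.

## 6. Conclusions

The admissibility check of [1] contains all the information that FJS provides about a population observed through a selected sample. With positive posteriors, this information can be extracted efficiently for the probability of any set of classes. For expected losses, efficient methods cannot in general improve on what those probabilities imply through Markov's inequality and summation over levels. The remaining uncertainty about the sharp bound can approach $1/e$ of the assumption-free interval.

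These are worst-case results in which the number of classes grows. We leave the following questions open:

- What is the exact threshold as a function of both $T$ and a prescribed selection rate $\sigma$? Theorem 3 gives only its order for general losses.
- Does a monotone likelihood ratio between features and ordered classes make the sharp bounds tractable?
- How accurately can the bounds of Theorem 1 be estimated from finite samples, given that $W$ is defined by almost sure constraints?

## Appendix A. A Consequence of the Hardness of Label Cover

A Label Cover instance consists of a bipartite graph with sides $L$ and $R$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{yz}:\Sigma\to\Sigma'$ for each edge $(y,z)\in L\times R$. A labelling assigns elements of $\Sigma$ to $L$ and elements of $\Sigma'$ to $R$. It satisfies the edge $(y,z)$ if $\pi_{yz}$ maps the label of $y$ to the label of $z$. The following is the standard consequence of the PCP theorem [13] and parallel repetition [14]; see Section 2 of Feige [15] for the regular form.

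**Theorem A1.** *For every $\lambda>0$ there is a reduction to Label Cover instances on biregular graphs, with degrees and alphabet sizes bounded in terms of $\lambda$, such that the following holds. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than a fraction $\lambda$ of them.*

The next lemma is related to the hardness of agnostically learning monomials (Feldman et al. [16]) and of red-blue set cover (Carr et al. [17]). We prove it because we need sets of bounded size. The maximum over an empty set is taken to be $0$.

**Lemma A1.** *For every $\delta\in(0,1)$ there are an integer $h$ and a reduction that produces a finite set $V$ and explicit rational distributions of two independent random subsets $F,G\subset V$. They satisfy $1\le|F|\le h$ and $|G|\le h$, and the following holds:*

*(i) If the formula is satisfiable, there is $I\subset V$ with $\Pr[F\cap I\ne\emptyset]=1$ and $\Pr[G\cap I\ne\emptyset]\le\delta$.*

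*(ii) Otherwise, $\Pr[\max_Fw>\max_Gw]\le2\delta$ for every $w:V\to[0,\infty)$.*

*Proof.* Apply Theorem A1 with $\lambda=\delta^4/2$. By adding unused labels, we may assume $|\Sigma'|\ge2/\delta$. Let $V=L\times\Sigma$, and let $F=\{y\}\times\Sigma$ for a uniformly chosen $y\in L$. For $(z,\beta)\in R\times\Sigma'$, put

$$G_{z,\beta}=\{(y,\alpha):(y,z)\text{ is an edge and }\pi_{yz}(\alpha)=\beta\}.$$

Let $G$ be the union of $n=\lfloor\delta|\Sigma'|\rfloor\ge\delta|\Sigma'|/2$ such sets, with independent uniform indices. The number $n$ and the sizes of $F$ and $G$ are bounded in terms of $\delta$. Hence both distributions can be listed in polynomial time.

For (i), take a labelling that satisfies all edges, and let $I$ consist of the vertices of $L$ paired with their labels. Then $F$ always meets $I$. The set $G_{z,\beta}$ meets $I$ only if $\beta$ is the label of $z$. So $G$ meets $I$ with probability at most $n/|\Sigma'|\le\delta$.

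For (ii), we first show that every $I\subset V$ satisfies

$$\Pr[F\cap I\ne\emptyset]>\delta\quad\Longrightarrow\quad\Pr[G\cap I=\emptyset]\le\delta.\tag{A1}$$

Call $y\in L$ *covered* if $(y,\alpha)\in I$ for some $\alpha$, and give each covered $y$ one such label. Let $N(z)=\{\beta:G_{z,\beta}\cap I\ne\emptyset\}$, and give $z$ a uniform label from $N(z)$ if this set is non-empty. Label the remaining vertices arbitrarily. An edge $(y,z)$ with covered $y$ is then satisfied with probability $1/|N(z)|$.

Both ends of a uniformly chosen edge $(y,z)$ are uniform, by biregularity. The Cauchy–Schwarz inequality gives

$$\delta^2<\Pr[y\text{ covered}]^2\le E\Big[\frac{\mathbf 1_{\{y\text{ covered}\}}}{|N(z)|}\Big]\,E|N(z)|\le\lambda\,E|N(z)|,$$

where $0/0=0$. Thus $E|N(z)|\ge2/\delta^2$, and

$$\Pr[G\cap I=\emptyset]=\Big(1-\frac{E|N(z)|}{|\Sigma'|}\Big)^n\le e^{-1/\delta}\le\delta.$$

This proves (A1).

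Given $w$, let $\theta$ be the largest value of $w$ with $\Pr[\max_Fw\ge\theta]>\delta$. Then $\Pr[\max_Fw>\theta]\le\delta$. Applying (A1) to $I=\{w\ge\theta\}$ gives $\Pr[\max_Gw<\theta]\le\delta$. Together these bounds prove (ii). ∎

## Appendix B. Proofs

### B.1. Instances with a Constant Selection Rate

The following lemma lets us work with weights in a box and with posteriors that contain zeros.

**Lemma B1.** *Let $\mu$ be a rational distribution on a finite set, and let $\eta(x)$ be rational probability vectors, possibly with zero entries. Put $p(w)=\sum_x\mu(x)\eta^w(x)$. Let $\sigma\in(0,1)$ and $\tau\in(0,\frac12]$ be rational, and put $C=1/\sigma$. One can construct in polynomial time a positive instance with $s\equiv\sigma$ such that $[1,C]^d\subset W$ and, for every $w\in W$, its population priors $p'(w)$ satisfy*

$$\|p'(w)-p(\bar w)\|_1\le14\,\tau C,\qquad\text{where }\bar w_i=\min(w_i,C).$$

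*Proof.* Multiply $\mu$ by $1-\tau$, and add $d$ feature values of mass $\tau/d$ each, with posteriors $e_1,\dots,e_d$. Then replace every posterior $\eta$ by $\eta'=(1-\tau)\eta+(\tau/d)\mathbf 1$.

Clearly $[1,C]^d\subset W$. The new feature values force $w_i\le C/(1-\tau)\le C+2\tau C\le2C$ for $w\in W$. At an old feature value, therefore,

$$\sum_i|w_i\eta_i'-\bar w_i\eta_i|\le2C\,\|\eta'-\eta\|_1+2\tau C\le6\tau C.$$

Since $\langle\bar w,\eta\rangle\ge1$, the normalised vectors differ by at most $12\tau C$. The new feature values contribute at most $2\tau$. ∎

### B.2. Proof of Theorem 2

Apply Lemma A1 with $\delta=\varepsilon/(4k)$, and fix an integer $D\ge2(kh^2+17)/\varepsilon$. For $1\le a\le j\le k$, define

$$n(a,j)=j\,(k+2)^{k-a},\qquad C=D^{\,n(1,k)+1},\qquad\sigma=1/C.$$

If $a\le J<j$ and $a<a'\le j$, then

$$n(a,j)-n(a,J)\ge(k+2)^{k-a}\ge k(k+2)^{k-a-1}+2\ge n(a',j)+2.\tag{B1}$$

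**The construction.** There is a class $0$ with loss $0$. For each *level* $a=1,\dots,k$ and each $v\in V$, there is a class $(a,v)$ with loss $t_a$.

The feature is $x=(j,F_1,G_1,\dots,F_k,G_k)$, with independent components. The *type* $j\in\{0,\dots,k\}$ satisfies $\Pr[j\ge a]=u_a$, and the pairs $(F_a,G_a)$ are copies of $(F,G)$. Since $k$ is fixed, there are polynomially many feature values.

The posterior $\eta(x)$ is proportional to the vector with the following entries:

- $1$ for class $0$;
- $D^{n(a,j)}/C$ for class $(a,v)$, if $a=j$ and $v\in F_a$, or if $a<j$ and $v\in G_a$;
- $0$ for all other classes.

Let $w\in[1,C]^d$, and fix the sets $F_a$ and $G_a$. Write $Z_a(j)$ for the sum of the level-$a$ entries at type $j$, each multiplied by its weight. The expected loss under $\eta^w(x)$ is

$$\Lambda(j)=\frac{\sum_{a=1}^jt_aZ_a(j)}{w_0+\sum_{a=1}^jZ_a(j)}.$$

Thus $\langle\ell,p(w)\rangle=E[\Lambda(j)]$, with $p$ as in Lemma B1. We use three facts that follow directly from the definition:

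- $Z_a(j)\le hD^{n(a,j)}$ always holds.
- $Z_a(j)\le h/D$ if all weights occurring in $Z_a(j)$ equal $1$.
- $Z_a(j)\ge D$ if one of these weights equals $C$.

Note also that $1+kh/D\le2$.

**The sets $B_a$ and covariate shift.** Classes in $B_a$ occur only at types $j\ge a$. Hence $\langle\mathbf 1_{B_a},p(w)\rangle\le u_a$ for all $w$. Now take $w=C$ on $B_a$ and $w=1$ elsewhere. At each type $j\ge a$ we have $Z_j(j)\ge D$, while the classes outside $B_a$ contribute at most $2$. So

$$u_a-2/D\le\max_{w\in[1,C]^d}\langle\mathbf 1_{B_a},p(w)\rangle\le u_a.\tag{B2}$$

For $w=\mathbf 1$, we have $\langle\ell,p(\mathbf 1)\rangle\le kh/D$.

**The satisfiable case.** Take $I$ from Lemma A1(i). Give weight $C$ to the classes $(a,v)$ with $v\in I$, and weight $1$ to all others. With probability at least $1-k\delta$, no $G_a$ meets $I$. In that event, at every type $j\ge1$, we have $Z_j(j)\ge D$ and the other classes contribute at most $2$. Hence $\Lambda(j)\ge t_j-2/D$. Since $E[t_j]=\overline U(u)$,

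$$\max_{w\in[1,C]^d}\langle\ell,p(w)\rangle\ge\overline U(u)-k\delta-2/D.\tag{B3}$$

**The unsatisfiable case.** Fix any $w\in[1,C]^d$. By Lemma A1(ii), with probability at least $1-2k\delta$,

$$\max_{v\in F_a}w_{(a,v)}\le M_a:=\max_{v\in G_a}w_{(a,v)}\quad\text{for all }a.\tag{B4}$$

Fix sets that satisfy (B4), and let only the type vary. If $Z_a(j)<1/D$ for all $a$ and $j$, then $\Lambda(j)\le k/D$ for all $j$. Otherwise, let $J$ be the smallest type at which $Z_a(J)\ge1/D$ for some level $a$, and fix such a level $a\le J$. Then $\Lambda(j)\le k/D$ for $j<J$, and $\Lambda(J)\le t_J$.

Now let $j>J$. Whether $a=J$ or $a<J$, (B4) gives

$$\frac1D\le Z_a(J)\le\frac{h\,D^{n(a,J)}M_a}{C}.$$

At type $j$, level $a$ is represented by the set $G_a$. By (B1), for every level $a'$ with $a<a'\le j$,

$$Z_a(j)\ge\frac{D^{n(a,j)}M_a}{C}\ge\frac{D^{\,n(a,j)-n(a,J)-1}}h\ge\frac{D^{\,n(a',j)+1}}h\ge\frac D{h^2}\,Z_{a'}(j).$$

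The levels above $a$ therefore have total posterior probability at most $kh^2/D$. Hence $\Lambda(j)\le t_a+kh^2/D\le t_J+kh^2/D$.

The type is independent of the sets, so averaging over it gives at most $t_Ju_J+kh^2/D$. Taking into account the probability that (B4) fails, we obtain

$$\max_{w\in[1,C]^d}\langle\ell,p(w)\rangle\le\underline U(u)+2k\delta+kh^2/D.\tag{B5}$$

**Passing to a positive instance.** Apply Lemma B1 with $\tau=\sigma^2$. By (1), the expectations of any loss under $p'(w)$ and under $r(w)$ differ by at most $\sigma$. For $w\in W$, the expectations under $r(w)$ and $p(\bar w)$ thus differ by at most $15\sigma\le15/D$. The map $w\mapsto\bar w$ sends $W$ onto $[1,C]^d$ and fixes $\mathbf 1$. Since $2k\delta+(kh^2+17)/D\le\varepsilon$, the theorem follows from (B2), (B3), (B5) and the bound for $w=\mathbf 1$. ∎

### B.3. Proof of Theorem 3

(i) For $w\in W$, put $z=\langle w,\eta\rangle$ and $N=\sum_i\ell_i\eta_i(w_i-z)$. Then $N$ is linear in $w$, and $\langle\ell,\eta^w-\eta\rangle=N/z$. Since $\eta^w\ge s\eta$, we have $|N/z|\le1-s$. Since $1\le z\le1/s$,

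$$|N/z-sN|=|N/z|\,(1-sz)\le(1-s)^2\le(1-\sigma)(1-s).$$

Replacing $N/z$ by $sN$ therefore changes $\langle\ell,r(w)\rangle$ by at most $1-\sigma$. It also turns the maximisation over $W$ into a linear programme.

(ii) For a graph, let $\kappa\ge\frac12$ be the largest fraction of edges in a cut. Approximating $\kappa$ within any constant factor better than $16/17$ is NP-hard (Håstad [18]). In particular, it is NP-hard to enclose $\kappa$ in an interval of length $1/40$.

Put $C=1/\sigma$. Take a class $0$ with loss $0$, a class $*$ with loss $1$, and one class with loss $\frac12$ for each vertex. To generate the feature, choose an edge $\{i,j\}$ uniformly, and then one of three posteriors, given here up to normalisation:

- with probability $\frac12$, the entry $C$ for class $0$ and entries $\frac12$ for $i$ and $j$;
- with probability $\frac14$, entries $1$ for $*$ and $i$;
- with probability $\frac14$, entries $1$ for $*$ and $j$.

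On $[1,C]^d$, it is optimal to take $w_0=1$ and $w_*=C$. Put $z_i=w_i/C\in[\sigma,1]$ and $f(z)=z/(1+z)$. Then

$$\langle\ell,p(w)\rangle=\tfrac12+\tfrac14E[\Delta(z_i,z_j)],\qquad\Delta(y,z)=f\Big(\frac{y+z}2\Big)-\frac{f(y)+f(z)}2\ge0.$$

For $\sigma\le y\le z$, concavity of $f$ gives

$$\Delta(\sigma,z)-\Delta(\sigma,y)-\Delta(y,z)=\Big[f\Big(\frac{\sigma+z}2\Big)-f\Big(\frac{\sigma+y}2\Big)\Big]-\Big[f\Big(\frac{y+z}2\Big)-f(y)\Big]\ge0.$$

Hence $\Delta(\sigma,\cdot)$ is non-decreasing, and $\Delta(z_i,z_j)\le|\Delta(\sigma,z_i)-\Delta(\sigma,z_j)|$. Split the vertices by comparing $\Delta(\sigma,z_i)$ with a uniform threshold in $[0,\Delta(\sigma,1)]$. This shows that $E[\Delta(z_i,z_j)]\le\Delta(\sigma,1)\,\kappa$. Equality is attained by placing the two sides of a maximum cut at $\sigma$ and $1$. Thus

$$\max_w\langle\ell,p(w)\rangle=\frac12+\frac{\Delta(\sigma,1)}4\,\kappa,\qquad\Delta(\sigma,1)=\frac{(1-\sigma)^2}{4(1+\sigma)(3+\sigma)}\ge\frac{(1-\sigma)^2}{32}.$$

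Put $c=1/10240$, and apply Lemma B1 with $\tau=c\,\sigma(1-\sigma)^2/28$. By (1), an enclosure of $U(\ell)$ of length $c(1-\sigma)$ yields an enclosure of $\max_w\langle\ell,p(w)\rangle$ of length $2c(1-\sigma)^2$. This in turn encloses $\kappa$ in an interval of length at most $256c=1/40$. ∎

### B.4. Proof of Theorem 4

Apply Lemma A1 with $\delta=\varepsilon/4$, and fix an integer $D\ge2(h+2)/\varepsilon$. The classes are $0$ and the pairs $(v,+)$ and $(v,-)$ for $v\in V$. Let $B$ consist of the classes $(v,+)$.

Half of the population is spread uniformly over feature values $x_v$, $v\in V$. At $x_v$ the selection rate is $1$, and the classes $(v,+)$ and $(v,-)$ each have posterior probability $\frac12$. Condition (2) at $x_v$ says exactly that these two classes have the same weight, which we denote by $w_v$.

The other half has the feature $(F,G)$ and selection rate $D^{-2}$. Its posterior is proportional to the vector with the following entries:

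- $1$ for $(v,+)$ with $v\in F$;
- $D$ for $(v,-)$ with $v\in G$, and for class $0$;
- $0$ for all other classes.

All weights in $[1,D^2]$ that agree on each pair $(v,\pm)$ are admissible. Let $\beta(w)$ be the population probability of $B$, conditional on the second half. Every non-selected object lies in that half, so $|\langle\mathbf 1_B,r(w)\rangle-\beta(w)|\le D^{-2}$.

Suppose the formula is not satisfiable, and let $w$ be admissible. Whenever $\max_Fw\le\max_Gw$, the posterior odds of $B$ are at most $h/D$. By Lemma A1(ii), $\beta(w)\le2\delta+h/D$. The identified interval is therefore contained in $[0,\varepsilon]$.

Suppose the formula is satisfiable. Because of class $0$, we have $\beta(\mathbf 1)\le h/D$. Now take $I$ from Lemma A1(i), put $w_v=D^2$ for $v\in I$, and set all other weights to $1$. Whenever $G$ misses $I$, the posterior odds against $B$ are at most $(h+1)/D$. Hence $\beta(w)\ge1-\delta-(h+1)/D$. The identified interval thus contains a value of at most $\varepsilon$ and a value of at least $1-\varepsilon$. ∎
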